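\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\def\rls{\mathbb{R}}
\def\eps{\varepsilon}
\def\argmin{\operatornamewithlimits{\arg\min}}
\def\dom{\operatorname{dom}}
\def\dist{\operatorname{dist}}

\begin{document}
\title[Strong convergence for harmonic maps]{Strong convergence of the proximal point algorithm for harmonic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a complete CAT(0) space, the proximal point algorithm and the gradient flow of a convex function approach a minimizer weakly, but in general not strongly. Jost raised the question of strong convergence in his theory of generalized harmonic maps. We answer it for the energy functionals of that theory. If the target is locally compact and $1<p<\infty,$ then both processes converge strongly for every $p$-energy that attains its minimum. The domain is an arbitrary $\sigma$-finite measure space, with no compact embedding or spectral gap. The result fails for $p=1,$ even for real-valued maps. Without local compactness it fails for the Dirichlet energy on every closed manifold carrying a nonconstant equivariant harmonic map.
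\end{abstract}

\maketitle

\section{Introduction}

Consider a convex lower semicontinuous (lsc) function which attains its minimum on a complete CAT(0) space. Ba\v{c}\'ak \cite{bacak} proved that the proximal point algorithm (PPA) and the gradient flow both converge weakly to a minimizer. By examples of Baillon \cite{baillon} and G\"uler \cite{guler}, the convergence need not be strong, even in a Hilbert space.

Resolvents and gradient flows were brought into CAT(0) spaces mainly for the sake of one function, the energy of maps \cite{jost-o,jost-ch,mayer}. Jost obtained harmonic maps as strong limits of resolvents, and asked whether bounded gradient flows converge strongly as well \cite[p.~24]{jost-ch}. As pointed out in \cite{bacak}, Baillon's example excludes a positive answer for all convex functions. That example does not decide the question for energies, and to our knowledge this case has remained open.

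For maps from a closed manifold to a closed manifold of nonpositive curvature, convergence of the flow is due to Eells--Sampson and Hartman \cite{es,hartman}. In the metric setting, strong convergence is known under compactness or uniform convexity assumptions \cite[Theorems 2.41, 2.42]{mayer}; see \cite{fp} for recent quantitative work. For energies, such assumptions are verified through a Rellich theorem or a Poincar\'e inequality on the domain. These are available on compact Riemannian domains, where there is now also a regularity theory for the flow \cite{lssw,zz}. On a general measure space both may fail. Bruck's theorem on even functions in Hilbert spaces \cite{bruck} needs neither, but it relies on a symmetry which CAT(0) spaces lack.

\emph{We show that, for energies, local compactness of the target alone forces strong convergence, whatever the domain is.}

\subsection{Trajectories}
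Let $(X,D)$ be a complete CAT(0) space and let $f:X\to(-\infty,\infty]$ be proper, convex and lsc. Its resolvents are
$$J_\lambda x=\argmin_{y\in X}\Big[f(y)+\frac1{2\lambda}D(x,y)^2\Big],\qquad\lambda>0.$$
Throughout, $(\lambda_n)$ is a sequence of positive numbers whose partial sums $\sigma_n=\lambda_1+\dots+\lambda_n$ tend to infinity, and $\sigma_0=0.$ The PPA starts at any $x_0\in X$ and sets $x_n=J_{\lambda_n}x_{n-1}.$ The gradient flow starts at any $x\in\overline{\dom f}$ and is the continuous curve
\begin{equation}\label{eq:flow}
T_tx=\lim_{n\to\infty}(J_{t/n})^nx,
\end{equation}
where the limit is locally uniform in $t$ \cite{jost-ch,mayer}. By a \emph{trajectory} $(u_t)$ we mean either $u_t=T_tx$ for $t\geq0,$ or $u_{\sigma_n}=x_n.$ In the second case all times are taken from the set $\{\sigma_n\}.$

\subsection{Energies}
Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $(Y,d)$ a separable complete CAT(0) space. For measurable maps $u,v:\Omega\to Y,$ we write $d(u,v)$ for the function $\omega\mapsto d(u(\omega),v(\omega))$ and put $D(u,v)=\|d(u,v)\|,$ with the norm of $L^2(\mu).$ The maps at a finite distance from a fixed measurable map form a complete CAT(0) space $L^2(\Omega,Y),$ in which geodesics are taken pointwise.

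Let $(G,\nu)$ be a measure space of \emph{edges}. Each edge $e$ has endpoints $e_-,e_+\in\Omega$ and carries an isometry $\alpha_e$ of $Y.$ These data are measurable in $e,$ and the preimages of $\mu$-null sets under the endpoint maps are $\nu$-null. Let $V:\Omega\times Y\to[0,\infty]$ be measurable, and convex and lsc in the second variable. For $1\leq p<\infty,$ we call
\begin{equation}\label{eq:energy}
E(u)=\int_G d\big(u(e_-),\alpha_eu(e_+)\big)^p\,d\nu(e)+\int_\Omega V(\omega,u(\omega))\,d\mu(\omega)
\end{equation}
a \emph{kernel $p$-energy}. It is convex, and lsc by Fatou's lemma. The term $V$ allows for boundary values and convex constraints.

A \emph{$p$-energy} is a proper convex lsc function $E$ on $L^2(\Omega,Y)$ for which there are kernel $p$-energies $E_j$ with one of the following properties.
\begin{enumerate}
\item[(a)] $E$ is the $\Gamma$-limit of $E_j.$ That is, $E(u)\leq\liminf E_j(u_j)$ whenever $u_j\to u,$ and for each $u$ there are $u_j\to u$ with $E_j(u_j)\to E(u).$
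\item[(b)] $E(u)=\limsup E_j(u)$ for all $u,$ and this is a limit whenever it is finite.
\end{enumerate}

\begin{exa}[Generalized harmonic maps]
Jost's energies \cite{jost-p,jost-o,jost-ch} are integrals of $d(u(x),u(y))^2$ against symmetric kernels, and $\Gamma$-limits of such integrals. For maps equivariant under a discrete group, $\Omega$ is a fundamental domain, and $\alpha_e$ records the translate of $\Omega$ in which the edge ends.
\end{exa}

\begin{exa}[Sobolev maps]
Let $M$ be a closed Riemannian manifold whose fundamental group acts on $Y$ by isometries. The Korevaar--Schoen $p$-energy of equivariant maps $\widetilde M\to Y$ is of type (b), see \cite[Section 1]{ks}. For $p=2$ we call it the \emph{Dirichlet energy}, and its minimizers \emph{harmonic}.
\end{exa}

\begin{exa}[Cocycles and foliations]\label{exa:cocycle}
Let $\pi_1(M)$ act on a standard probability space $\Omega_1$ preserving the measure. A square integrable cocycle with values in the isometry group of $Y$ gives an isometric action on $L^2(\Omega_1,Y).$ By Fubini's theorem, the Dirichlet energy of equivariant maps $\widetilde M\to L^2(\Omega_1,Y)$ is a $2$-energy with domain $M\times\Omega_1$ and target $Y.$ Its minimizers are leafwise harmonic maps, as in \cite{cz,gromov}. For a volume preserving action on a closed $n$-manifold and $Y=SL_n(\rls)/SO(n),$ the space $L^2(\Omega_1,Y)$ is the completed space of Riemannian metrics with a given volume form.
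\end{exa}

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, $Y$ a locally compact complete CAT(0) space, and $1<p<\infty.$ Let $E$ be a $p$-energy on $L^2(\Omega,Y)$ which attains its minimum. Then every PPA sequence and every gradient flow of $E$ converges strongly to a minimizer.
\end{thm}

Trajectories are minimizing, and convex lsc functions are weakly lsc \cite[Lemma 3.1]{bacak}. Hence a minimizer exists as soon as one trajectory is bounded along some sequence of times tending to infinity, which is the hypothesis in Jost's question.

For a closed manifold as the domain, Theorem~\ref{thm:main} can be deduced from Rellich's theorem. Its point is that no such tool is needed. In Example~\ref{exa:cocycle} the energy does not control the dependence on $\Omega_1$ in any compact way: already for an irrational rotation there are bounded minimizing sequences with no convergent subsequence.

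Neither the hypothesis on $p$ nor that on $Y$ can be dropped. In the next two theorems, the sequence $(\lambda_n)$ is given in advance.

\begin{thm}\label{thm:one}
There is a kernel $1$-energy on a probability space, with $Y=\rls,$ $V=0$ and integer translations $\alpha_e,$ which attains its minimum, but for which neither the PPA nor the gradient flow converges strongly from some starting point.
\end{thm}

\begin{thm}\label{thm:target}
Let $M$ be a closed connected Riemannian manifold which admits a nonconstant equivariant harmonic map $\widetilde M\to Y$ into some complete CAT(0) space. Then $\pi_1(M)$ acts isometrically on a complete CAT(0) space $Z$ such that:
\begin{enumerate}
\item $Z$ is bi-Lipschitz equivalent to the product of $Y$ and a bounded two-dimensional space;
\item there is an equivariant harmonic map $\widetilde M\to Z$;
\item from some map of finite energy, neither the PPA nor the gradient flow of the Dirichlet energy converges strongly.
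\end{enumerate}
\end{thm}

If $M$ has positive first Betti number, one can take $Y=\rls,$ and $Z$ is three-dimensional. In particular, Hartman's theorem fails for closed curves in a bounded, complete, three-dimensional space of nonpositive curvature.

The proof of Theorem~\ref{thm:main} studies the real-valued functions $d(u_t,v),$ where $v$ is a later point of the trajectory. We bound their downward oscillation, and then recover the oscillation of $u_t$ by a pigeonhole argument in $Y,$ carried out at each point of the domain separately. Testing the flow against a point built from its own future is Bruck's idea \cite{bruck}. Moving two maps towards each other by a variable amount is a device of Korevaar and Schoen \cite[Section 2.4]{ks}. The counterexamples use the slow rotation behind the examples of Baillon and Hundal \cite{baillon,hundal}. Warped products were used to obstruct convergence of the harmonic map flow, without a curvature condition, by Topping \cite{topping}.

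The method also gives the following two supplements to Theorem~\ref{thm:main}.

\begin{rem}[Number of oscillations]\label{rem:osc}
Let $\mu(\Omega)=1,$ let $u_0$ be within distance $R$ of a minimizer, and let $\beta,\eps>0.$ Suppose that every closed ball of radius $R/\sqrt\beta$ in $Y$ is covered by $N$ sets of diameter at most $\eps.$ If $t_0<\dots<t_K$ and $\mu\{d(u_{t_{i-1}},u_{t_i})\geq3\eps\}\geq2\beta$ for $1\leq i\leq K,$ then
$$K\leq C_p\,\frac{NR^2}{\beta^2\eps^2},$$
where $C_p$ depends only on $p.$ This bound is independent of the domain, the energy and the step sizes.
\end{rem}

\begin{rem}[Pointwise convergence]\label{rem:ae}
Let $E$ be a kernel $2$-energy, and suppose that the form $\mathcal E(g)=\int_G(g(e_-)-g(e_+))^2\,d\nu$ is densely defined in $L^2(\mu).$ Then the PPA also converges $\mu$-almost everywhere.
\end{rem}

\section{Preliminaries}

Our reference for CAT(0) spaces is \cite{book}. We write $(1-\theta)u+\theta v$ for the point of $[u,v]$ at distance $\theta d(u,v)$ from $u,$ and $\frac{u+v}2$ for the midpoint. For every point $x,$
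\begin{equation}\label{eq:cat}
d(x,(1-\theta)u+\theta v)^2\leq(1-\theta)d(x,u)^2+\theta d(x,v)^2-\theta(1-\theta)d(u,v)^2.
\end{equation}

\subsection{Quadrilaterals}
To \emph{shrink} a segment $[u,v]$ is to replace it by a subsegment $[\tilde u,\tilde v]$ with the same midpoint and orientation.

\begin{lem}\label{lem:quad}
Let $[u,v]$ and $[u',v']$ be segments of lengths $w$ and $w'$ in a CAT(0) space. There are $a,b\in\rls^2$ such that
$$d(u,u')=|a-b|,\quad d(v,v')=|a+b|,\quad d\big(\tfrac{u+v}2,\tfrac{u'+v'}2\big)\leq|a|,\quad|w-w'|\leq2|b|.$$
If the segments are shrunk to lengths $\tilde w$ and $\tilde w',$ then there is $\tilde b\in\rls^2$ such that $d(\tilde u,\tilde u')\leq|a-\tilde b|,$ $d(\tilde v,\tilde v')\leq|a+\tilde b|,$ and
\begin{equation}\label{eq:shrink}
4|\tilde b|^2-(\tilde w-\tilde w')^2\leq4|b|^2-(w-w')^2.
\end{equation}
\end{lem}
\begin{proof}
There is a Euclidean quadrilateral with the same side lengths as $u,v,v',u'$ and with diagonals at least as long \cite[II.1.11]{book}. Applying \eqref{eq:cat} twice, we see that the distance from a point of $[u,v]$ to a point of $[u',v']$ is at most the distance of the corresponding Euclidean points. Let $a$ be the difference of the midpoints of these two Euclidean sides. Write the sides as vectors $w\xi$ and $w'\xi'$ with $|\xi|=|\xi'|=1,$ and set $2b=w\xi-w'\xi'$ and $2\tilde b=\tilde w\xi-\tilde w'\xi'.$ The two sides of \eqref{eq:shrink} equal $\tilde w\tilde w'|\xi-\xi'|^2$ and $ww'|\xi-\xi'|^2,$ and all the assertions follow.
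\end{proof}

\subsection{Variational inequalities}
For a PPA sequence, the values $f(x_k)$ are nonincreasing, and
\begin{equation}\label{eq:prox}
2\lambda_k\big(f(x_k)-f(y)\big)\leq D(x_{k-1},y)^2-D(x_k,y)^2-D(x_{k-1},x_k)^2
\end{equation}
for all $y\in X$; see \cite[Section 3.5]{survey}. Summing, and passing to the limit \eqref{eq:flow} in the case of the flow, we obtain for every trajectory and $s<t$
\begin{equation}\label{eq:evi}
D(u_t,y)^2-D(u_s,y)^2\leq2(t-s)\big(f(y)-f(u_t)\big).
\end{equation}
In particular, if $f(h)=\min f=0,$ then $D(u_t,h)$ is nonincreasing, and
\begin{equation}\label{eq:rate}
f(u_t)\leq\frac{D(u_0,h)^2}{2t}.
\end{equation}

\subsection{Warped products}\label{subsec:warp}
Let $B$ and $Y$ be complete CAT(0) spaces, and let $\varphi:B\to[0,1]$ be convex and Lipschitz. The warped product $Z=B\times_{1+\varphi}Y$ is the set $B\times Y$ with the length metric in which a curve $(b,y)$ has squared speed $|b'|^2+(1+\varphi(b))^2|y'|^2.$ It is a complete CAT(0) space by a theorem of Alexander and Bishop \cite{ab}. For $z_i=(b_i,y_i)$ we have
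\begin{equation}\label{eq:warp}
0\leq d(z_1,z_2)^2-d(b_1,b_2)^2-d(y_1,y_2)^2\leq3\max_i\varphi(b_i)\,d(y_1,y_2)^2.
\end{equation}
The upper bound is obtained by following the geodesic of the product metric.

The Korevaar--Schoen energy density $|\nabla u|^2$ is, up to a normalizing constant, the average over unit directions of the squared metric speed of $u$ \cite[Sections 1.8, 1.9]{ks}. Consequently, a Sobolev map $u=(b,v)$ into $Z$ satisfies
\begin{equation}\label{eq:density}
|\nabla u|^2=|\nabla b|^2+(1+\varphi(b))^2|\nabla v|^2.
\end{equation}
For the same reason, if $v,h$ are Sobolev maps into $Y,$ then both $2|\nabla\frac{v+h}2|$ and $|\nabla d(v,h)|$ are at most $|\nabla v|+|\nabla h|.$

\section{Proofs of the theorems}

\subsection{Strong convergence}
We work under the hypotheses of Theorem~\ref{thm:main}. Given $u,v,z\in Y,$ shrink $[u,v]$ to the length $(d(u,v)-d(z,v))^+,$ obtaining $[\tilde u,\tilde v].$ We put $S(u,v,z)=\tilde u.$ This is the point of $[u,v]$ at distance $\frac12\min\{d(u,v),d(z,v)\}$ from $u.$ The operation $S$ is applied to maps pointwise. The next lemma is the only place where the form of $E$ is used.

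\begin{lem}\label{lem:S}
Let $f=E-\min E.$ There is a constant $A,$ depending only on $p,$ such that
$$f(S(u,v,z))\leq A\max\{f(u),f(v),f(z)\}$$
for all $u,v,z\in L^2(\Omega,Y).$
\end{lem}
\begin{proof}
The symbols $\lesssim$ and $\asymp$ refer to constants depending only on $p.$ For $a,b\in\rls^2,$
\begin{equation}\label{eq:H}
H(a,b):=|a+b|^p+|a-b|^p-2|a|^p\asymp(|a|+|b|)^{p-2}|b|^2,
\end{equation}
the right hand side being zero for $b=0.$ Indeed, we may assume $|a|+|b|=1.$ For small $b$ the estimate follows from Taylor's formula, because $|\cdot|^p$ has positive definite Hessian away from the origin. For the remaining $b$ it follows from strict convexity and compactness.

First consider two triples of points $u,v,z$ and $u',v',z'$ of $Y.$ Put
$$\delta(u,v)=d(u,u')^p+d(v,v')^p-2d\big(\tfrac{u+v}2,\tfrac{u'+v'}2\big)^p,$$
and define $\delta(z,v)$ in the same way. We claim that
\begin{equation}\label{eq:edge}
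d(\tilde u,\tilde u')^p+d(\tilde v,\tilde v')^p\leq d(u,u')^p+d(v,v')^p+c\big(\delta(u,v)+\delta(z,v)\big)
\end{equation}
for some $c=c(p).$ Let $\ell=d(v,v')$ and $\psi(t)=(\ell+t)^{p-2}t^2.$ For any $\ell\geq0,$ this function is increasing and satisfies $\psi(3t)\lesssim\psi(t).$ Take $a,b,\tilde b$ from Lemma~\ref{lem:quad}. Since $\ell=|a+b|,$ we have $|a|+|b|\asymp\ell+|b|,$ and so
$$\psi(|b|)\lesssim H(a,b)\leq\delta(u,v).$$
The same argument for $[z,v]$ and $[z',v']$ involves the same $\ell.$ It shows that the number $\gamma=\frac12|d(z,v)-d(z',v')|$ satisfies $\psi(\gamma)\lesssim\delta(z,v).$

The new lengths satisfy $|\tilde w-\tilde w'|\leq|w-w'|+2\gamma\leq2|b|+2\gamma.$ Thus \eqref{eq:shrink} gives $|\tilde b|\leq t:=2|b|+\gamma.$ As $||a|-\ell|\leq t/2,$ we get
$$H(a,\tilde b)\lesssim(|a|+t)^{p-2}t^2\asymp\psi(t)\lesssim\psi(|b|)+\psi(\gamma)\lesssim\delta(u,v)+\delta(z,v).$$
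The left hand side of \eqref{eq:edge} is at most $2|a|^p+H(a,\tilde b),$ and $2|a|^p\leq d(u,u')^p+d(v,v')^p.$ This proves \eqref{eq:edge}. Its case $p=2$ also shows that $\tilde u$ and $\tilde v$ are Lipschitz functions of $(u,v,z),$ in $Y$ and hence in $L^2(\Omega,Y).$

Now let $u,v,z$ be maps of finite energy. We assert that
\begin{multline}\label{eq:int}
E(\tilde u)+E(\tilde v)+2cE\big(\tfrac{u+v}2\big)+2cE\big(\tfrac{z+v}2\big)\\
\leq(1+c)E(u)+(1+2c)E(v)+cE(z).
\end{multline}
For the first term of \eqref{eq:energy}, integrate \eqref{eq:edge} over the edges, noting that shrinking commutes with isometries. For the second term, use the convexity of $V,$ which gives $V(\tilde u)+V(\tilde v)\leq V(u)+V(v)$ as well as the estimates at the midpoints. So \eqref{eq:int} holds for kernel energies.

For a limit of type (a), apply \eqref{eq:int} to $E_j$ and to sequences $u_j\to u,$ $v_j\to v,$ $z_j\to z$ along which the energies converge. The four maps on the left converge as well, so the inequality passes to the limit. For a limit of type (b), the four nonnegative terms on the left are bounded in $j,$ and therefore converge to the corresponding values of $E.$

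The coefficients on each side of \eqref{eq:int} add up to $2+4c.$ We may thus replace $E$ by $f\geq0,$ and the lemma follows with $A=2+4c.$
\end{proof}

Fix a trajectory $(u_t)$ and a minimizer $h.$ Put $r_t=D(u_t,h)$ and let $R\geq r_0.$

\begin{lem}\label{lem:key}
Let $s\leq t,$ and let $v$ be either $h,$ or $u_\tau$ for some $\tau\geq t.$ Then
\begin{equation}\label{eq:key}
\big\|\big(d(u_s,v)-d(u_t,v)\big)^+\big\|^2\leq D(u_s,v)^2-D(u_t,v)^2+2A(r_s^2-r_t^2).
\end{equation}
\end{lem}
\begin{proof}
It suffices to treat the PPA. Indeed, \eqref{eq:key} is preserved under strong limits, and $(J_{1/j})^{\lfloor jt\rfloor}x\to T_tx$ as $j\to\infty$ by \eqref{eq:flow}.

So let $u_s=x_m$ and $u_t=x_n,$ and write $w_k=d(x_k,v).$ Fix $m<k\leq n$ and put $y=S(x_k,v,x_n).$ Since $f(v)\leq f(x_n)\leq f(x_k),$ Lemma~\ref{lem:S} gives $f(y)\leq Af(x_k).$ Using \eqref{eq:prox} with the test point $h,$ we obtain
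\begin{equation}\label{eq:lower}
2\lambda_k\big(f(x_k)-f(y)\big)\geq-2A\lambda_kf(x_k)\geq-A\big(D(x_{k-1},h)^2-D(x_k,h)^2\big).
\end{equation}

At each point of $\Omega$ we have $y=(1-\theta)x_k+\theta v,$ where $2\theta w_k=\min\{w_k,w_n\}.$ By \eqref{eq:cat} and the inequality $d(x_{k-1},x_k)\geq|w_{k-1}-w_k|,$
\begin{align*}
d(x_{k-1},y)^2-d(x_k,y)^2-d(x_{k-1},x_k)^2
&\leq\theta\big(w_{k-1}^2-w_k^2-d(x_{k-1},x_k)^2\big)\\
&\leq\min\{w_k,w_n\}\,(w_{k-1}-w_k)\\
&\leq\tfrac12\big(\Phi(w_{k-1})-\Phi(w_k)\big).
\end{align*}
Here $\Phi(w)=w^2-((w-w_n)^+)^2,$ which is a convex function of $w$ with derivative $2\min\{w,w_n\}.$ Integrate over $\Omega$ and combine with \eqref{eq:prox} and \eqref{eq:lower}. Summation over $k$ then yields
$$-2A(r_s^2-r_t^2)\leq\int_\Omega\big(\Phi(w_m)-\Phi(w_n)\big)\,d\mu=\|w_m\|^2-\|(w_m-w_n)^+\|^2-\|w_n\|^2,$$
which is \eqref{eq:key}.
\end{proof}

\begin{lem}\label{lem:count}
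Let $\Omega_0\subset\Omega$ have finite measure. Suppose that, for every $\omega\in\Omega_0,$ the closed ball of radius $L$ about $h(\omega)$ is covered by $N$ sets of diameter at most $\eps.$ Given $t_0<\dots<t_K,$ put
$$\Omega_i=\big\{\omega\in\Omega_0:\ d(u_{t_i},h)\leq L,\ d(u_{t_{i-1}},u_{t_i})\geq3\eps\big\},\qquad1\leq i\leq K.$$
Then
$$\sum_{i=1}^K\mu(\Omega_i)\leq\frac R\eps\sqrt{(8+4A)NK\mu(\Omega_0)}.$$
\end{lem}
\begin{proof}
For $1\leq i\leq k\leq K,$ let $g_{ik}=(d(u_{t_{i-1}},u_{t_k})-d(u_{t_i},u_{t_k}))^+.$ For fixed $k,$ the bounds \eqref{eq:key} telescope in $i.$ Since $D(u_{t_0},u_{t_k})\leq2R,$ we obtain
\begin{equation}\label{eq:sum}
\sum_{i\leq k}\|g_{ik}\|^2\leq(4+2A)KR^2,
\end{equation}
where the sum is over both indices.

Let $n(\omega)$ be the number of $i\geq1$ with $\omega\in\Omega_i.$ Fix $\omega\in\Omega_0,$ and divide these indices into $N$ classes according to a covering set containing $u_{t_i}(\omega).$ By the Cauchy--Schwarz inequality, at least $n(\omega)^2/(2N)$ pairs $i\leq k$ lie in a common class. For each such pair, $g_{ik}(\omega)\geq(3\eps-\eps)-\eps=\eps.$ Hence
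$$\eps^2n(\omega)^2\leq2N\sum_{i\leq k}g_{ik}(\omega)^2.$$
Integrate, apply \eqref{eq:sum}, and use $\sum_i\mu(\Omega_i)=\int n\,d\mu\leq\mu(\Omega_0)^{1/2}\|n\|.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the functions $w_t=d(u_t,h)$ converge in $L^2(\mu).$ Let $s\leq t.$ Lemma~\ref{lem:key} with $v=h$ gives
$$\|(w_s-w_t)^+\|^2\leq(1+2A)(r_s^2-r_t^2),$$
which tends to zero as $s\to\infty.$ Since $\|w_t\|\leq\|w_s\|,$ we also have
$$\|(w_t-w_s)^+\|^2\leq\int(w_t^2-w_s^2)^+d\mu\leq\int(w_s^2-w_t^2)^+d\mu\leq2R\,\|(w_s-w_t)^+\|.$$
Therefore $w_t\to w$ for some $w\in L^2(\mu).$

Suppose that $(u_t)$ is not Cauchy. Then there are $\delta>0$ and increasing times $t_i\to\infty$ such that the functions $a_i=d(u_{t_{i-1}},u_{t_i})$ satisfy $\|a_i\|\geq\delta$ for all $i.$ Choose $L>0$ and a set $\Omega_0$ of finite measure such that $w\leq L$ on $\Omega_0,$ the set $h(\Omega_0)$ is bounded, and $\|2w\mathbf1_{\Omega\setminus\Omega_0}\|\leq\delta/4.$ Choose $\eps>0$ with $3\eps\mu(\Omega_0)^{1/2}\leq\delta/4.$

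By the Hopf--Rinow theorem, bounded subsets of $Y$ are totally bounded. So Lemma~\ref{lem:count} applies with the radius $L+1$ and some $N.$ It gives $\sum_{i=1}^K\mu(\Omega_i)=O(\sqrt K),$ whence $\liminf\mu(\Omega_i)=0.$

Put $\rho_i=|w_{t_{i-1}}-w|+|w_{t_i}-w|,$ so that $\|\rho_i\|\to0$ and $a_i\leq2w+\rho_i.$ Distinguishing the cases $\rho_i>1$ and $\rho_i\leq1$ on $\Omega_0,$ we find
$$a_i\leq2w\mathbf1_{\Omega\setminus\Omega_0}+3\eps\mathbf1_{\Omega_0}+(2L+1)\big(\rho_i+\mathbf1_{\Omega_i}\big).$$
Thus $\liminf\|a_i\|\leq\delta/2,$ a contradiction. The trajectory therefore converges strongly. Its limit is a minimizer by \eqref{eq:rate} and lower semicontinuity.
\end{proof}

\subsection{Failure of strong convergence}
For each $i\geq0,$ divide $[i\pi/2,(i+1)\pi/2]$ into $2^{i+7}$ equal parts. Let $0=\theta_0<\theta_1<\cdots$ be all the division points, and let $s_k=\theta_k-\theta_{k-1}.$ Then $\sum s_k^2<1/16.$ Both counterexamples rest on the following observation.

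\begin{lem}\label{lem:chase}
Let $f\geq0$ be convex and lsc on a complete CAT(0) space $(X,D).$ Let $z_0,z_1,\ldots\in\dom f$ satisfy $D(z_k,z_l)\geq\sqrt2$ whenever $\theta_k,\theta_l$ are distinct multiples of $\pi/2.$ Let $(u_t)$ be a trajectory starting at $z_0,$ and let $0=t_0<t_1<\cdots$ belong to $\{\sigma_n\}.$ Suppose that, for all $k\geq1,$
\begin{align}
2t_kf(z_k)&\leq s_k^2,\label{eq:c1}\\
D(u_{t_{k-1}},z_k)^2&\leq D(u_{t_{k-1}},z_{k-1})^2+3s_k^2.\label{eq:c2}
\end{align}
Then $(u_t)$ does not converge strongly.
\end{lem}
\begin{proof}
By \eqref{eq:evi} with $y=z_k,$ we have $D(u_{t_k},z_k)^2\leq D(u_{t_{k-1}},z_{k-1})^2+4s_k^2.$ Hence $D(u_{t_k},z_k)\leq1/2$ for all $k,$ and infinitely many of the points $u_{t_k}$ are at mutual distances at least $\sqrt2-1.$
\end{proof}

In both proofs below, $f$ depends on positive numbers $\eps_k$ with $\eps_1\leq1/2$ and $\eps_{k+1}\leq\eps_k/2.$ We make our choices in the order $\eps_1,t_1,\eps_2,t_2,\dots,$ and they serve the PPA and the flow simultaneously.

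\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\Omega$ be the countable product of real lines with the standard Gaussian measure $\mu.$ Its coordinates $g_0,g_1,\dots$ are orthonormal in $L^2(\mu).$ If $\theta_k=i\pi/2+\vartheta$ with $0\leq\vartheta<\pi/2,$ put
$$z_k=g_i\cos\vartheta+g_{i+1}\sin\vartheta,\qquad n_k=g_i\sin\vartheta-g_{i+1}\cos\vartheta.$$
Then $\langle z_l,n_k\rangle\leq0$ for $l\geq k,$ and $z_k=z_{k-1}\cos s_k-n_{k-1}\sin s_k.$ For $\|u\|\leq1$ it follows that
\begin{equation}\label{eq:turn1}
\|u-z_k\|^2-\|u-z_{k-1}\|^2=2\langle u,z_{k-1}-z_k\rangle\leq s_k^2+2\langle u,n_{k-1}\rangle^+.
\end{equation}

Let $\tau_k:\Omega\to\Omega$ be the orthogonal reflection in the hyperplane $\{n_k=0\}.$ It preserves $\mu.$ Write $q_k(u)=u-u\circ\tau_k,$ and define
$$E(u)=\sum_{k\geq1}\eps_k\int_\Omega n_k^+\Big(|q_k(u)|+\big|q_k(u)+\lceil2n_k\rceil\big|\Big)\,d\mu.$$
This is a kernel $1$-energy of the required form: for each $k,$ two edges join $\omega$ to $\tau_k\omega,$ carrying the translations by $0$ and by $-\lceil2n_k(\omega)\rceil.$ Clearly $E(0)<\infty.$

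We have $|q|+|q+c|\geq2q^++c,$ with equality if $q\geq-c.$ Also, $\int n_k^+q_k(u)\,d\mu=\langle u,n_k\rangle.$ Therefore $f=E-E(0)$ satisfies
\begin{equation}\label{eq:tv}
f(u)\geq2\sum_{k\geq1}\eps_k\int_\Omega n_k^+q_k(u)^+\,d\mu\geq2\sum_{k\geq1}\eps_k\langle u,n_k\rangle^+.
\end{equation}
In particular, $0$ is a minimizer. Since $q_k(z_l)=2\langle z_l,n_k\rangle n_k,$ both inequalities in \eqref{eq:tv} are equalities for $u=z_l.$ Hence $f(z_l)\leq2\sum_{k>l}\eps_k\leq4\eps_{l+1}.$

A trajectory starting at $z_0$ stays in the unit ball. By \eqref{eq:rate} and \eqref{eq:tv} it satisfies $2\langle u_t,n_k\rangle^+\leq1/(2t\eps_k)$ for $k\geq1.$ Given $\eps_k,$ choose $t_k$ so large that $1/(2t_k\eps_k)\leq2s_{k+1}^2,$ and then choose $\eps_{k+1}$ with $8t_k\eps_{k+1}\leq s_k^2.$ Now \eqref{eq:c1} holds, and \eqref{eq:c2} follows from \eqref{eq:turn1}; for $k=1$ we use $\langle z_0,n_0\rangle=0.$ Lemma~\ref{lem:chase} completes the proof.
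\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
Let $B$ be the closed unit ball about the apex $o$ of the Euclidean cone over $[0,\infty).$ In polar coordinates,
$$d\big((r,\theta),(r',\theta')\big)^2=r^2+r'^2-2rr'\cos\min\{|\theta-\theta'|,\pi\}.$$
This is a complete two-dimensional CAT(0) space \cite[II.3.14]{book}. The sectors $C_k=\{\theta\geq\theta_k\}\cup\{o\}$ are closed, convex and decreasing, and $C_0=B.$ Put $b_k=(1,\theta_k).$ For every $b\in B,$
\begin{equation}\label{eq:turn2}
d(b,b_k)^2-d(b,b_{k-1})^2\leq s_k^2+8\dist(b,C_{k-1}).
\end{equation}
Indeed, the left hand side is nonpositive on $C_k,$ is at most $2(1-\cos s_k)$ on $C_{k-1}\setminus C_k,$ and is $8$-Lipschitz on $B.$

The function $\varphi=\sum_{k\geq1}\eps_k\dist(\cdot,C_k)$ is convex and Lipschitz, with values in $[0,1].$ For $k\geq0$ it satisfies
\begin{equation}\label{eq:phi}
\varphi\leq\dist(\cdot,C_k)+2\eps_{k+1}.
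\end{equation}
Let $Z=B\times_{1+\varphi}Y,$ with $\pi_1(M)$ acting on the second factor. By \eqref{eq:warp}, it is bi-Lipschitz equivalent to $B\times Y.$

Normalize the volume measure of $M$ to have mass one; this does not change the resolvents. Let $h:\widetilde M\to Y$ be the given harmonic map, and let $e_0>0$ be its energy. An equivariant map into $Z$ is a pair $u=(b,v),$ where $b:M\to B,$ and $v:\widetilde M\to Y$ is equivariant. By \eqref{eq:density}, the function $f(u)=\int_M|\nabla u|^2-e_0$ satisfies, for every $k\geq1,$
\begin{equation}\label{eq:excess}
f(u)\geq\int_M|\nabla b|^2+\Big(\int_M|\nabla v|^2-e_0\Big)+\eps_k\int_M\dist(b,C_k)|\nabla v|^2.
\end{equation}
All three terms are nonnegative, and $f(o,h)=0.$ So $(o,h)$ is harmonic.

We claim that, given $k,$ $\eps_k$ and $\eta>0,$ there is $\delta>0$ with the following property. If the right hand side of \eqref{eq:excess} is at most $\delta$ and $\int_Md(v,h)^2\leq1,$ then
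\begin{equation}\label{eq:claim}
\int_M\dist(b,C_k)\big(1+d(v,h)^2\big)\leq\eta.
\end{equation}
Note that this statement does not involve $\eps_j$ for $j\neq k.$ To prove it, take any sequence $(b^j,v^j)$ with $\int_Md(v^j,h)^2\leq1$ along which the three terms tend to zero. By the Poincar\'e inequality, after passing to a subsequence, the functions $\xi_j=\dist(b^j,C_k)\in[0,1]$ converge almost everywhere to a constant $c.$ The midpoint of $v^j$ and $h$ has energy at least $e_0,$ so Section~\ref{subsec:warp} and the parallelogram identity give
$$\int_M\big(|\nabla v^j|-|\nabla h|\big)^2\leq2\Big(\int_M|\nabla v^j|^2-e_0\Big)\to0.$$
Therefore $ce_0=\lim\int_M\xi_j|\nabla v^j|^2=0,$ and $c=0.$ The functions $d(v^j,h)$ are bounded in $W^{1,2}(M),$ hence precompact in $L^2(M).$ It follows that $\int_M\xi_j(1+d(v^j,h)^2)\to0$ along the subsequence. This proves the claim.

Put $z_k=(b_k,h).$ These maps are separated as required in Lemma~\ref{lem:chase}, and $f(z_k)\leq3e_0\varphi(b_k)\leq6e_0\eps_{k+1}.$ A trajectory starting at $z_0$ stays within distance $1$ of $(o,h)$ and satisfies $f(u_t)\leq1/(2t).$ For any of its points $u=(b,v)$ we thus have $\int_Md(v,h)^2\leq1,$ and \eqref{eq:warp}, \eqref{eq:turn2} and \eqref{eq:phi} yield
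\begin{equation}\label{eq:turn3}
D(u,z_k)^2-D(u,z_{k-1})^2\leq s_k^2+6\eps_k+8\int_M\dist(b,C_{k-1})\big(1+d(v,h)^2\big).
\end{equation}

Start with $\eps_1\leq s_1^2/6.$ Given $\eps_k,$ take $\delta$ from the claim for $\eta=s_{k+1}^2/8,$ and choose $t_k\geq1/(2\delta).$ Then choose $\eps_{k+1}\leq s_{k+1}^2/6$ with $12e_0t_k\eps_{k+1}\leq s_k^2.$ Now \eqref{eq:c1} holds. Inequality \eqref{eq:c2} follows from \eqref{eq:claim} and \eqref{eq:turn3}; for $k=1$ the integral in \eqref{eq:turn3} vanishes. It remains to apply Lemma~\ref{lem:chase}.
\end{proof}

\subsection{The two remarks}

\begin{proof}[Proof of Remark~\ref{rem:osc}]
Apply Lemma~\ref{lem:count} with $\Omega_0=\Omega$ and $L=R/\sqrt\beta.$ Chebyshev's inequality gives $\mu\{d(u_{t_i},h)>L\}\leq\beta,$ and so $\mu(\Omega_i)\geq\beta.$ The bound follows with $C_p=8+4A.$
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ae}]
Let $h$ be the strong limit of $(x_n),$ and put $w_k=d(x_k,h).$ For $k\geq1,$ the triangle inequality gives $\mathcal E(w_k)<\infty.$ Since $\mathcal E$ is a Dirichlet form, its gradient flow $(P_t)$ is a symmetric sub-Markov semigroup. The functional
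$$\Psi(g)=\mathcal E(g)+\frac1{2\lambda_k}\|g-w_{k-1}\|^2$$
has the unique minimizer $r=\int_0^\infty e^{-t}P_{\lambda_kt}w_{k-1}\,dt\geq0.$

By Lemma~\ref{lem:quad}, shrinking two segments increases $d(u,u')^2+d(v,v')^2$ by at most $\frac12(\tilde w-\tilde w')^2-\frac12(w-w')^2.$ Shrink $[x_k,h]$ pointwise to the length $w_k\wedge r,$ obtaining $[\tilde x,\tilde h].$ Apply the estimate on every edge, and also to the pair $[x_k,h],$ $[x_{k-1},h],$ leaving the second segment unchanged. Since $x_k=J_{\lambda_k}x_{k-1}$ and $h$ is a minimizer, we get
\begin{align*}
0&\leq E(\tilde x)+E(\tilde h)-E(x_k)-E(h)\\
&\qquad+\frac{D(\tilde x,x_{k-1})^2+D(\tilde h,h)^2-D(x_k,x_{k-1})^2}{2\lambda_k}\\
&\leq\tfrac12\big(\Psi(w_k\wedge r)-\Psi(w_k)\big).
\end{align*}
The lattice inequality $\Psi(w_k\wedge r)+\Psi(w_k\vee r)\leq\Psi(w_k)+\Psi(r)$ now gives $\Psi(w_k\vee r)\leq\Psi(r),$ that is, $w_k\leq r.$

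By iteration, $w_n$ is dominated by an average of the functions $P_tw_m$ whenever $n>m.$ Stein's maximal inequality $\|\sup_tP_t|g|\|\leq C\|g\|$ \cite[Chapter III]{stein} therefore yields $\|\sup_{n>m}w_n\|\leq C\|w_m\|.$ The right hand side tends to zero by Theorem~\ref{thm:main}, so $w_n\to0$ almost everywhere.
\end{proof}

\end{document}
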